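# Decidability and Complexity of Supervisor Obfuscation over Networks with Delays, Losses and Reordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervisor obfuscation replaces a vulnerable supervisor by one that generates the same closed-loop language and resists every covert actuator attacker. Tai, Lin and Su proved this problem decidable under perfect communication and left networked systems for future work. We classify the networked problem for one deterministic supervisor and for channels that may delay, lose or reorder messages, but do not duplicate or corrupt them. The problem is decidable exactly when delays are bounded and observations can be neither lost nor reordered. One lost or reordered observation per run already makes it undecidable, and so does unbounded delay on lossless FIFO channels. For each fixed imperfect network on the decidable side, it is 2EXPTIME-complete if unboundedly many commands can be lost, and EXPTIME-complete otherwise. The same classification holds for range control without an attacker. If the supervisor may choose its commands nondeterministically, obfuscation is decidable over every network with bounded delays.

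*Index terms:* Supervisor obfuscation, actuator attack, networked discrete-event systems, decidability.

## I. Introduction

A communication network exposes a control loop to attackers. It also delays, loses and reorders messages when no attacker is present. A defense for a networked discrete-event system must cope with both effects, and it should preserve the behavior for which the system was designed.

Supervisor obfuscation is a defense that preserves this behavior. The work closest to ours falls into three groups: 1) incomplete, constraint-based searches for obfuscated supervisors of bounded size [2], [3], 2) decision procedures under perfect communication, for obfuscation against covert actuator attackers [1], [4] and for resilience against smart sensor attacks [5], and 3) synthesis over networks with bounded delays, either of supervisors [6]–[8] or of covert attackers [9]. The conclusion of [1] proposes obfuscation for networked systems as a next step. The method of [1] constructs one automaton that encodes all solutions, and then extracts a solution by choosing any command at each control state.

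We determine when this method can be extended to a network and prove that, in all the remaining cases of our model, no algorithm exists. In this model, delays are counted in observable events, messages are not duplicated or corrupted, and the behavior to be preserved is the set of plant strings. The contributions are the following.

1. Obfuscation is undecidable if a single observation per run can be lost or reordered, whatever the control channel is. It is also undecidable if either delay is unbounded. Both results hold with a fixed alphabet, one attackable event and a one-state original supervisor.
2. For every other network, we construct an automaton that encodes exactly the obfuscated supervisors. We also determine the exact complexity for each such network, except the perfect one.
3. The classification carries over to the range control problem of Lin and Wonham [10]. With lost or reordered observations, even the exact realization of a regular language is undecidable.
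4. Command-nondeterministic supervisors restore decidability whenever delays are bounded.

Undecidability is familiar when several controllers have different information [11]–[13]. Here there is only one controller. Item 3 does not conflict with the existence conditions of [6]. There, the closed loop is defined event by event, so different events of a string may be justified by different channel behaviors. Here, as in [8], one run of the channels must generate the whole string.

The proofs use several known ideas: the pruning procedure of [1], the alternating-bit handshake [14], colorings of configuration graphs [15], channels as unbounded storage [16], hidden checks of a computation in games [17], and nondeterministic supervisors [18].

Section II fixes the notation. Section III presents the model and the main theorem. Section IV gives the synthesis procedures, Section V proves the lower bounds, and Section VI concludes. The longer proofs are in the appendices.

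## II. Preliminaries

The alphabet is partitioned as $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$ into controllable and uncontrollable events, and into observable and unobservable events. The natural projection is $P_o:\Sigma^*\to\Sigma_o^*$. We write $s\le t$ if $s$ is a prefix of $t$, and $\overline L$ for the prefix closure of $L$. The set of commands is $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$. DFA and NFA stand for deterministic and nondeterministic finite automaton.

We use two standard facts.

- **(F1)** No decidable set contains all machines that accept and no machine that rejects. This holds for deterministic Turing machines started on a blank tape and, by simulation, for two-counter machines started with zero counters [19].
- **(F2)** Alternating polynomial space equals EXPTIME, and alternating exponential space equals 2EXPTIME [20].

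## III. Supervisor Obfuscation over a Network

### A. Component models

*1) Plant.* The plant is a DFA $G=(Q,\Sigma,\xi,q^{init},Q_d)$ with a partial transition function. Its closed behavior is $L(G)$. Its marked behavior $L_m(G)$ consists of the strings that reach a damage state in $Q_d$.

*2) Supervisor.* A supervisor is a map $S:\Sigma_o^*\to\Gamma$. It is *finite-state* if a Moore machine computes it.

*3) Network.* A network consists of an observation channel, a control channel and a fault budget $f\in\{1,2,\dots,\infty\}$. Each channel is FIFO or non-FIFO, and lossy or lossless. The channels have delay bounds $N_o,N_c\in\mathbb N\cup\{\infty\}$, respectively. The *age* of a message is the number of observable events fired after it was sent.

A configuration records the channel contents, the string $u$ received by the supervisor, and the command *in force* at the plant. Initially the channels are empty, $u=\varepsilon$, and $S(\varepsilon)$ is in force. There are four kinds of steps.

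- **Fire.** An event of the command in force fires, provided that the age of every message is less than the bound of its channel. If the event is observable, it is appended to the observation channel.
- **Receive.** A message $o$ leaves the observation channel, the received string becomes $uo$, and $S(uo)$ is appended to the control channel.
- **Deliver.** A command leaves the control channel and replaces the command in force.
- **Drop.** A message disappears from a lossy channel.

Only the first message of a FIFO channel can be received or delivered. A *fault* is a drop, or the reception or delivery of a message that is not first in its channel. A *run* is a finite sequence of steps with at most $f$ faults.

The strings fired by runs are called *executable*. They form a prefix-closed language $Ex(S)$ that does not depend on the plant. The closed-loop language is
$$L(S/G)=L(G)\cap Ex(S).$$

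To *flush* is to receive and then deliver all pending messages in order. This is always possible and uses no fault. A run is *prompt* if it flushes after every firing. A configuration is *clean at $u$* if both channels are empty, $u$ has been received and $S(u)$ is in force.

**Definition III.1 (Network classes):** The observation channel *can reorder* if it is non-FIFO and $N_o\ge1$. A network is

- *faithful* if its observation channel is lossless and cannot reorder;
- *bounded* if $N_o$ and $N_c$ are finite;
- *perfect* if both channels are lossless and $N_o=N_c=0$.

It has *unlimited command loss* if its control channel is lossy and $f=\infty$.

*4) Actuator attacker.* Following [1], the attacker is a finite automaton that observes the events in $\Sigma_{o,a}$ and each command that comes into force. It decides which events of $\Sigma_{c,a}\subseteq\Sigma_c\cap\Sigma_{o,a}$ are enabled, overriding the command on these events.

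**Definition III.2 (Resilience):** An attacker is *covert* if no run of the attacked plant fires an observable event outside the command in force. A supervisor is *resilient* if no covert attacker allows the plant to reach $Q_d$.

**Definition III.3 (Obfuscation):** $S'$ is an *obfuscated supervisor* for $(G,S)$ if it is resilient and $L(S'/G)=L(S/G)$.

On a perfect network, these are the notions of [1].

**Problem 1** (for a fixed network): Given the event sets, $G$ and a non-resilient finite-state $S$, decide whether a finite-state obfuscated supervisor exists.

Let $F=\Sigma_{c,a}\cap\Sigma_{uo}$ and $S^F(u)=S(u)\cup F$.

**Lemma III.1:** A supervisor $S$ is resilient iff $L_m(G)\cap Ex(S^F)=\varnothing$.

*Proof:* Under a covert attacker, every fired event belongs to $F$ or to the command $\gamma$ in force. Conversely, the attacker that enables exactly $\Sigma_{c,a}\cap(\gamma\cup F)$ is covert and generates $L(G)\cap Ex(S^F)$. ∎

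**Remark III.1:** Definition III.3 compares sets of plant strings. Thus $S$ and $S'$ may generate the same string under different channel behaviors.

**Remark III.2:** A remote monitor may detect less than Definition III.2 assumes. Our upper bounds also hold with no detection at all, by taking $F=\Sigma_{c,a}$. Our lower bounds use an attack that no monitor of the network traffic can detect (Remark V.1).

**Example III.1:** Let $\Sigma_o=\Sigma_{uc}=\{a,b\}$, $\Sigma_c=\{\alpha,\beta,e\}$ and $\Sigma_{c,a}=\{e\}$. Let
$$L(G)=\overline{\{\varepsilon,a,b,ab\}\{\alpha,\beta\}\cup\{abe\alpha\beta\}},\qquad L_m(G)=\{abe\alpha\beta\}.$$
The supervisor $S$ enables $\alpha$ and $\beta$ once it has received two events, and never enables $e$. Then $L(S/G)=\overline{\{b,ab\alpha,ab\beta\}}$, and $S$ is not resilient.

An equivalent supervisor must disable $\alpha$ and $\beta$ after $\varepsilon$, $a$ and $b$. Without reordering, it must therefore enable both after $ab$, so obfuscation is impossible. With reordering, it can enable only $\alpha$ after $ab$ and only $\beta$ after $ba$, or the reverse. Both choices are obfuscated supervisors.

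### B. Main result and idea

**Theorem III.1:** For every fixed network, Problem 1 has the following status.

| Network | Problem 1 |
|---|---|
| Not faithful, or not bounded | Undecidable |
| Faithful and bounded, with unlimited command loss | 2EXPTIME-complete |
| Any other faithful and bounded network that is not perfect | EXPTIME-complete |
| Perfect | In EXPTIME |

*Proof:* Combine Theorems IV.1, V.1, V.2 and V.3. ∎

Resilience requires that *no* run fires a damage string. Equivalence requires that *some* run fires each nominal string. On a perfect network, the second requirement specifies which command must enable each event. On other networks, it leaves a choice.

If the network is faithful and bounded, this choice concerns commands along one observation string, and a finite automaton can track it. A lost or reordered observation ties together the choices made along different observation strings, and these ties can simulate a Turing machine. Under unbounded delay, the pending messages can simulate counters.

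## IV. Synthesis of Obfuscated Supervisors over Bounded Networks

### A. Generation of all obfuscated supervisors

A *history* is a string $h=\gamma_0o_1\gamma_1\cdots o_n\gamma_n$ with $\gamma_i\in\Gamma$ and $o_i\in\Sigma_o$. Let $H(S')$ be the set of histories in which $\gamma_i=S'(o_1\cdots o_i)$ for all $i$. Let $h^F$ be $h$ with $F$ added to every command.

In this subsection the network is faithful and bounded. If $P_o(s)=o_1\cdots o_n$, a run of $s$ can receive only prefixes of $o_1\cdots o_n$. Hence the corresponding history $h\in H(S')$ determines whether $s\in Ex(S')$. When this membership holds, we say that $h$ *executes* $s$.

Call $h$ *bad* if some $s\in L(G)$ with $P_o(s)=o_1\cdots o_n$ satisfies one of these conditions:

1. $s\in Ex(S)$ and $h$ does not execute $s$;
2. $s\notin Ex(S)$ and $h$ executes $s$;
3. $s\in L_m(G)$ and $h^F$ executes $s$.

By Lemma III.1, $S'$ is obfuscated iff $H(S')$ contains no bad history.

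**Lemma IV.1:** For a fixed faithful and bounded network, a DFA for the bad histories can be constructed in doubly exponential time. Exponential time suffices if the network does not have unlimited command loss.

*Proof:* See Appendix A. ∎

**Procedure 1:**

1. Construct this DFA so that *control states*, which read any command, alternate with *reaction states*, which read any observable event.
2. Delete its accepting states.
3. As long as possible, delete a control state with no remaining successor, or a reaction state with a deleted successor.
4. Output the accessible part, denoted by $ONS$.

**Theorem IV.1:** On a faithful and bounded network, $S'$ is obfuscated iff $H(S')\subseteq L(ONS)$. If $ONS$ is nonempty, choosing one command at each control state gives a finite-state obfuscated supervisor. Thus Problem 1 is solvable within the time bounds of Lemma IV.1.

*Proof:* $ONS$ contains no bad history. Conversely, suppose that $H(S')$ contains no bad history, and consider the states it visits. None is deleted in Step 2. Every visited control state has a visited successor, and all successors of a visited reaction state are visited. By induction, none is deleted in Step 3.

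After Step 3, every control state has a command and every reaction state has all observable events. Any choice of commands therefore defines a finite-state supervisor whose histories lie in $L(ONS)$. The pruning takes polynomial time in the size of the DFA. ∎

**Example IV.1:** Without faithfulness, such a structure need not exist. In Example III.1 with reordering, consider the supervisor that enables only $\alpha$ after both $ab$ and $ba$. Each of its histories belongs to one of the two obfuscated supervisors, but it does not generate $ab\beta$.

### B. Command-nondeterministic supervisors

A *command-nondeterministic supervisor* is a nonempty set $H$ of histories with two properties. It contains every history that is a prefix of a member, and for all $h\in H$ and $o\in\Sigma_o$ it contains some $ho\gamma$. In a run, it may issue any command that keeps its history in $H$. It is finite-state if $H$ is regular. The definitions of Section III and Lemma III.1 apply unchanged.

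**Theorem IV.2:** On every bounded network, the existence of a command-nondeterministic obfuscated supervisor is decidable. If one exists, there is a largest one, which is finite-state and computable.

*Proof:* See Appendix B. ∎

In Example III.1, choosing nondeterministically between $\alpha$ and $\beta$ after $ab$ works on every network.

## V. Limits of Supervisor Obfuscation over Networks

### A. Encoding requirements on commands

Throughout this section, the constructed instances have $\Sigma_o\subseteq\Sigma_{uc}$. A supervisor $S$ *separates* a pair of languages $(K,D)$ if
$$K\subseteq Ex(S)\quad\text{and}\quad D\cap Ex(S)=\varnothing.$$

**Proposition V.1:** From NFAs for $K$ and $D\neq\varnothing$, one can construct in polynomial time an instance of Problem 1 with three additional events, one attackable event and a one-state original supervisor. On every network, this instance has an obfuscated supervisor iff $(K,D)$ has a separator. The same equivalence holds for finite-state supervisors.

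*Proof:* First make the NFAs deterministic by spelling out the number of each transition just before its letter. Use two new uncontrollable and unobservable events as binary digits. These events can fire whenever that letter can, and they do not change the configuration. Executability is therefore unaffected.

Add a controllable and unobservable event $e$, and put
$$L(G)=\overline K\cup\Sigma_o^*\cup\overline{eD},\quad L_m(G)=eD,\quad \Sigma_{c,a}=\{e\},\quad S(u)=\Sigma-\{e\}.$$
Then $S$ is not resilient, and $L(S/G)=\overline K\cup\Sigma_o^*$. A supervisor $S'$ generates this language iff $K\subseteq Ex(S')$ and $e\notin S'(\varepsilon)$. By Lemma III.1, it is resilient iff $D\cap Ex(S')=\varnothing$. ∎

**Remark V.1:** Delete the unobservable firings from an attacked run of this plant. Since $\Sigma_o^*\subseteq L(G)$, the result is an attack-free run with the same observable events and the same network traffic. Hence no monitor of this information detects the attack without raising false alarms.

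We next show that $(K,D)$ can prescribe part of every command. Let $\Theta$ be a set of controllable and unobservable events containing $g_0$ and $g_1$. Subscripts of $g$ are taken modulo 2. A *template* is a map $A:\Sigma_o^*\to2^\Theta$ such that
$$A(u)\cap\{g_0,g_1\}=\{g_{|u|}\}.$$
It is given by a DFA for $\{u\mid\sigma\in A(u)\}$ for each $\sigma\in\Theta$. A supervisor $S$ *follows* $A$ if $S(u)\cap\Theta=A(u)$ for all $u$. We also regard $A$ as a supervisor by adding the uncontrollable events.

A *probe* of $u=o_1\cdots o_n$ is a string
$$g_0v_0\;o_1g_1v_1\;\cdots\;o_ng_nv_n,\qquad v_i\in\Sigma_{uo}^*.$$
Write $\langle u\rangle$ for the probe in which all $v_i$ are empty, and define
$$K_A=\{\langle u\rangle\sigma\mid\sigma\in A(u)\},\qquad D_A=\{\langle u\rangle\sigma\mid\sigma\in\Theta-A(u)\}.$$
Both languages have NFAs of polynomial size.

**Lemma V.1:** On every network, $S$ separates $(K_A,D_A)$ iff it follows $A$. In that case, every run of a probe of $u$ ends clean at $u$, and the probe is executable iff $v_i\in S(o_1\cdots o_i)^*$ for all $i$.

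*Proof:* See Appendix C. ∎

### B. One lost or reordered observation

A *pattern* is a nonempty string over $\{0,1,*\}$ with at most one $*$. Its *instances* are obtained by replacing the $*$, if present, by a bit. A set $T\subseteq\{0,1\}^*$ *splits* a pair $(R_\alpha,R_\beta)$ of pattern sets if every pattern in $R_\alpha$ has an instance in $T$, and every pattern in $R_\beta$ has an instance outside $T$.

**Lemma V.2:** From a Turing machine $M$, one can compute regular pattern sets $R_\alpha,R_\beta$ that are split by a regular set if $M$ accepts, and by no set if $M$ rejects.

*Proof:* See Appendix D. ∎

In the next reduction, the plant transmits a pattern. The presence or absence of one fault determines which instance the supervisor receives.

**Theorem V.1:** Problem 1 is undecidable on every network that is not faithful. This holds over a fixed alphabet, even if $f=1$, and also if supervisors with infinite memory are allowed.

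*Proof:* See Appendix E. ∎

### C. Delays and lost commands

On a faithful network that is not perfect, the supervisor can express a choice through the time at which it enables an event. We use this to make it play a game.

Let $\Sigma_o=\{0,1,\tau,\#\}$. A *round* is a string $i\tau j$, where the bit $i$ is the opponent's move and the bit $j$ is the supervisor's move. A *play* is a finite sequence of rounds. A *strategy* chooses $j$ from the preceding rounds and $i$. It is finite-state if the plays consistent with it form a regular language.

A *test game* consists of a template $A$ and NFAs for two languages $T^+,T^-\subseteq(\Sigma_o\cup\Theta)^*$ whose strings project to plays. In $T^+$, the only unobservable events are $g_0$ and $g_1$, and they never occur inside a round. A play $w$ is *lost* if there is a string $s$ with $P_o(s)=w$ and
$$s\in\overline{T^+}-Ex(A)\quad\text{or}\quad s\in T^-\cap Ex(A).$$
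A strategy *wins* if no play consistent with it is lost.

**Lemma V.3:** Let the network be faithful and not perfect. From a test game, one can construct in polynomial time NFAs for a pair $(K,D)$, using four additional events, such that:

1. any separator of $(K,D)$ yields a winning strategy;
2. any finite-state winning strategy yields a finite-state separator.

*Proof:* See Appendix F. ∎

**Theorem V.2:** Problem 1 is undecidable on every faithful network that is not bounded. This holds over a fixed alphabet, and also if supervisors with infinite memory are allowed.

*Proof:* See Appendix G. ∎

**Theorem V.3:** On every faithful and bounded network that is not perfect, Problem 1 is EXPTIME-hard. With unlimited command loss it is 2EXPTIME-hard, the alphabet being part of the input.

*Proof:* See Appendix H. ∎

### D. Consequences

**Corollary V.1:** On a bounded network that is not faithful, no computable function of the instance size bounds the size of a smallest finite-state obfuscated supervisor, when one exists.

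*Proof:* On a bounded network, $Ex(S')$ is effectively regular for every finite-state $S'$ (Appendix B). One can therefore check whether a given $S'$ is obfuscated. A computable bound would decide Problem 1, contrary to Theorem V.1. ∎

Thus no computable choice of bound makes a bounded search in the style of [2], [3] complete on these networks.

**Corollary V.2:** Given $G$ and DFAs for prefix-closed languages $L_1\subseteq L_2\subseteq L(G)$, consider whether some finite-state $S$ satisfies $L_1\subseteq L(S/G)\subseteq L_2$. This problem has the classification of Theorem III.1. On a network that is not faithful, it is undecidable even when $L_1=L_2$.

*Proof:* For the upper bounds, call a history bad if, among the strings with its observations, it fails to execute one in $L_1$ or executes one in $L(G)-L_2$. The proofs of Lemma IV.1 and Theorem IV.1 then apply.

For the lower bounds, make $K$ and $D$ deterministic as in Proposition V.1. Take $L(G)=\Sigma^*$, $L_1=\overline K$ and $L_2=\Sigma^*-D\Sigma^*$. If $L_1\not\subseteq L_2$, there is no separator, and we output a fixed negative instance.

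Finally, the pair in Appendix E satisfies $D\subseteq\overline K\Sigma-\overline K$. For the plant with $L(G)=\overline K\cup D$, a supervisor therefore separates $(K,D)$ iff $L(S/G)=\overline K$. ∎

## VI. Conclusions

For networks that delay, lose and reorder messages, supervisor obfuscation is decidable exactly when delays are bounded and observations arrive in order without loss. In those cases one automaton encodes all solutions, and its construction has optimal complexity for every imperfect network. Nondeterministic commands remove the need for reliable observations when delays are bounded. We have not treated duplicating channels. Under unbounded delay, command-nondeterministic obfuscation remains open, as does exact realization on faithful networks.

## Appendix A: Proof of Lemma IV.1

Let $N=N_o+N_c$. Give index $j$ to the $j$-th observable event and to the command it triggers. That observation leaves its channel before observable event $j+N_o+1$ fires. Hence the command leaves its channel before observable event $j+N+1$ fires. Consequently,
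$$\text{after $n$ observable events, every pending message has index at least } n-N.\tag{1}$$
This argument does not use faithfulness.

Without unlimited command loss, at most $d$ commands are dropped, for a constant $d$. The command in force then has index at least $n-2N-d-1$. This is trivial if $n-N-d-1\le0$. Otherwise, by (1), one of the commands with indices $n-N-d-1,\dots,n-N-1$ has been delivered. The command in force was delivered no earlier, and applying (1) at that moment gives the bound.

Represent a pair $(h,s)$ by an *annotated string*: put $\gamma_0$ before $s$, and attach $\gamma_j$ to the $j$-th observable event. An NFA $\mathcal E$ checks whether $h$ executes $s$, simulating the network steps by silent moves. Its state has three parts:

- the *window* of the last $c$ commands read, where $c=N+1$ with unlimited command loss and $c=2N+d+2$ otherwise;
- a *shape*, which lists the relative indices and ages of the messages in each channel, together with the number of faults if $f$ is finite;
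- the command in force.

All states are accepting. The number of shapes depends only on the network, and the window depends only on $h$.

*Without unlimited command loss.* The command in force lies in the window, so each window admits only a constant number of states. The same is then true after determinizing $\mathcal E$. Run three deterministic copies together with $G$ and $S$: one for $h$, one for $h^F$, and one for the history of $S$. This product checks the three conditions for badness.

Now erase the unobservable events and apply the subset construction. A resulting state consists of three windows, a state of $S$, and a subset of a set of size $O(|Q|)$. There are exponentially many such states.

*With unlimited command loss.* We first complement $\mathcal E$ without an exponential increase in size. Cut an annotated string at any position after $\gamma_0$, and let $v$ be the remaining suffix. The prefix fixes the window. For each shape, consider the commands in force from which $\mathcal E$ can read $v$.

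Such a command matters only for the events fired before the first delivery. These events form an initial segment of $v$, possibly all of it. Among all accepting computations from this window and shape, take one whose segment is shortest, and let $R$ be the set of events in that segment. The admissible commands are exactly those containing $R$. If there is no accepting computation, no command is admissible.

Call this information, taken over all shapes, the *profile* of the cut. There are $2^{O(|\Sigma|)}$ profiles. Each profile is determined by the window, the next letter and the next profile. The last profile admits every command, and the first tells whether $h$ executes $s$. An NFA can guess the profiles and check these local conditions. Thus both execution and non-execution have NFAs with $2^{O(|\Sigma|)}$ states.

Taking products with $G$ and $S$ and erasing the unobservable events gives an NFA of exponential size for the bad histories. Determinization takes doubly exponential time. ∎

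## Appendix B: Proof of Theorem IV.2

By (1), the channel contents and ages range over a finite set. Runs with arbitrarily chosen commands are therefore the paths of a finite automaton. In particular, every finite-state supervisor, deterministic or not, has an effectively regular executable language.

The history of a run consists of the events received and the commands issued. Call a history *unsafe* in either of two cases:

- it is the history of a run that fires a string of $L(G)-L(S/G)$;
- it is the history of a run, with the events of $F$ always enabled, that fires a string of $L_m(G)$.

The unsafe histories form an effectively regular language. Apply the pruning of Procedure 1 to a DFA for this language, and let $H^*$ be the set of remaining histories.

As in Theorem IV.1, $H^*$ contains every command-nondeterministic supervisor without unsafe histories, and it is such a supervisor itself if it is nonempty. A supervisor $H$ is obfuscated iff it has no unsafe history and $L(S/G)\subseteq Ex(H)$. Since $Ex$ is monotone in $H$, a solution exists iff $H^*\ne\varnothing$ and $L(S/G)\subseteq Ex(H^*)$. This is an inclusion between regular languages. ∎

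## Appendix C: Proof of Lemma V.1

Suppose that a configuration is clean at $u$ and that $g_{|u|+1}\notin S(u)$. An unobservable event can fire iff it belongs to $S(u)$, and firing it leaves the configuration unchanged.

After an observable event $o$ fires, the only command that can newly arise is $S(uo)$. Hence $g_{|u|+1}$ can be the next event iff it belongs to $S(uo)$. When it fires, $o$ has been received and $S(uo)$ has been delivered, so the configuration is clean at $uo$.

The initial configuration is clean at $\varepsilon$. If $S$ follows $A$, induction gives the statements about probes, and these imply that $S$ separates $(K_A,D_A)$.

Conversely, let $S$ separate $(K_A,D_A)$. Every $\langle u\rangle$ is executable, since it is a prefix of a string in $K_A$. Assume inductively that all its runs end clean at $u$. For $\sigma\in\Theta$, the string $\langle u\rangle\sigma$ is then executable iff $\sigma\in S(u)$. Separation gives $S(u)\cap\Theta=A(u)$. In particular $g_{|u|+1}\notin S(u)$, so every run of $\langle uo\rangle$ ends clean at $uo$. ∎

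## Appendix D: Proof of Lemma V.2

Assume that $M$ has a one-way infinite tape and moves its head at every step. Write configurations over the alphabet $\Delta$ of tape symbols and state–symbol pairs. The steps of $M$ are given by finitely many rules $d_1d_2\to d_3d_4$. The initial words are $(q_0,\sqcup)\sqcup^m$ for $m\ge0$, where $\sqcup$ is the blank. Then $M$ rejects iff some initial word derives a word containing the rejecting state.

Encode each cell by $|\Delta|$ *data bits*, forming a unit vector, and one *rule bit* per rule, set to 0. For every application of a rule to a word of $\Delta^*$, connect the two code words by this directed path:

1. set the bit of that rule in the left rewritten cell;
2. change the data bits that differ, one at a time from left to right;
3. clear the rule bit.

An intermediate word has exactly one rule bit set. This bit identifies the rule and its position, and the cells outside the rule are intact. Each intermediate word therefore belongs to only one path. Hence reachability between code words coincides with derivability.

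Each edge changes one bit, so its endpoints are the two instances of a pattern. For $T\subseteq\{0,1\}^*$, define
$$W=\{w\in T\mid w\text{ has even weight}\}\cup\{w\notin T\mid w\text{ has odd weight}\},$$
where the weight is the number of 1s. The map $T\mapsto W$ is its own inverse and preserves regularity.

For an edge $w\to w'$, put its pattern in $R_\beta$ if $w$ has even weight, and in $R_\alpha$ otherwise. In either case, the resulting requirement on $T$ says exactly that
$$w\in W\ \Rightarrow\ w'\in W.$$
Add star-free patterns, assigned to $R_\alpha$ or $R_\beta$ according to weight, which require the initial code words to lie in $W$ and the rejecting code words to lie outside $W$. Each edge pattern is one of finitely many local patterns surrounded by encoded cells, and the parity of the weight is a regular property. Thus $R_\alpha$ and $R_\beta$ are effectively regular.

If $M$ rejects, the requirements are contradictory. If $M$ accepts, they are satisfied by the set $W$ of words reachable from initial code words. In that case $M$ uses finitely many cells, so $W=W_0\cup W_1B^*$, where $W_0$ and $W_1$ are finite and $B$ encodes a blank cell. This set is regular. ∎

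## Appendix E: Proof of Theorem V.1

Let $\Sigma_o=\{a,b\}$ and $x_1=x_*=ab$. Put $x_0=ba$ if the observation channel can reorder. Otherwise that channel is lossy, and we put $x_0=b$. In both cases $X=\{x_0,x_1\}$ is a prefix code. For a bit string $w=w_1\cdots w_n$, write $x_w=x_{w_1}\cdots x_{w_n}$.

Let $\Theta$ consist of $g_0,g_1$ and six events $k_{i,z}$, where $i$ is taken modulo 2 and $z\in\{0,1,*\}$. Define the template by
$$A(x_w)=\{g_{|x_w|},\,k_{n,w_n},\,k_{n,*}\}\quad\text{for }|w|=n\ge1,$$
and $A(u)=\{g_{|u|}\}$ for all other $u$. Add two controllable and unobservable events $\alpha,\beta$. Call $S$ *proper* if it follows $A$ and enables $\alpha$ or $\beta$ only at strings in $X^*$. For a pattern $p=p_1\cdots p_n$, let
$$\phi(p)=x_{p_1}k_{1,p_1}\;x_{p_2}k_{2,p_2}\cdots x_{p_n}k_{n,p_n}.$$

**Claim.** If $S$ is proper and $v\in\{\alpha,\beta\}^*$, then $\phi(p)v$ is executable iff $v\in S(x_w)^*$ for some instance $w$ of $p$.

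(If) Use a prompt run, except at a $*$ that $w$ replaces by 0. There, if the channel can reorder, fire $a$ and $b$, receive $b$ first, and flush. Otherwise fire $a$, drop it, fire $b$, and flush. This run has at most one fault and ends clean at $x_w$, where $v$ can fire.

(Only if) We show by induction that the following holds initially for $i=0$, and when $k_{i,p_i}$ fires for $i\ge1$:

- the observation channel is empty;
- the received string is $x_w$ for an instance $w$ of $p_1\cdots p_i$;
- $S(x_w)$ is in force;
- every pending command was issued at a string outside $X^*$.

Assume this for $i$. Before $k_{i+1,p_{i+1}}$ fires, the plant fires only $x_{p_{i+1}}$. The newly received string is therefore one of $\varepsilon,a,b,ab,ba$, and $ba$ is possible only with reordering. It is thus a word of $X$ or a proper prefix of one.

Commands issued outside $X^*$ contain no $k$-event, and $S(x_w)$ contains none of parity $i+1$. Hence $k_{i+1,p_{i+1}}$ fires under $S(x_wx_z)$, where $z$ is an instance of $p_{i+1}$. With reordering, both messages have then been received. Without reordering, the last message $b$ has been received and has overtaken nothing. In either case the observation channel is empty. Any other newly issued command was issued outside $X^*$. This completes the induction.

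After $\phi(p)$, no pending command contains $\alpha$ or $\beta$, and no further command can be issued while $v$ fires. So all of $v$ fires under $S(x_w)$, which proves the claim.

Take $R_\alpha,R_\beta$ from Lemma V.2 and define the regular languages
$$\begin{aligned}
K&=K_A\cup\phi(R_\alpha)\alpha\cup\phi(R_\beta)\beta,\\
D&=D_A\cup\{\langle u\rangle\alpha,\langle u\rangle\beta\mid u\notin X^*\}\cup\phi(R_\alpha)\alpha\beta.
\end{aligned}$$

Suppose that $S$ separates $(K,D)$. By Lemma V.1 it is proper. Let $T=\{w\mid\beta\notin S(x_w)\}$. By the claim, every pattern of $R_\beta$ has an instance outside $T$. Every $p\in R_\alpha$ has an instance $w$ with $\alpha\in S(x_w)$. Since $\phi(p)\alpha\beta$ is not executable, this $w$ lies in $T$. Thus $T$ splits $(R_\alpha,R_\beta)$.

Conversely, let a regular set $T$ split the pair. Take the proper supervisor that, at $x_w$, enables $\alpha$ but not $\beta$ if $w\in T$, and $\beta$ but not $\alpha$ otherwise. It is finite-state, and it separates $(K,D)$ by the claim and Lemma V.1.

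So there is a finite-state separator if $M$ accepts, and no separator of any kind if $M$ rejects. Proposition V.1 and (F1) finish the proof. ∎

## Appendix F: Proof of Lemma V.3

Add controllable and unobservable events $y,z,t_0,t_1$, with subscripts of $t$ taken modulo 2. Below, $w$ ranges over plays, $u$ over prefixes of plays, and $i$ over bits.

After $wi$, a supervisor *approves* move 0 if $y\in S(wi)$, and move 1 if $y\in S(wi\tau)$. Let $[u]$ be the probe of $u$ that, for each complete round, contains $y$ at the position that approves the supervisor's move in that round. By Lemma V.1, a supervisor following $A$ executes $[u]$ iff it approves all these moves.

The language $K$ consists of $K_A$ and:

- **(K1)** the strings $\langle wi\rangle\tau y$;
- **(K2)** the strings $w\#\#z$;
- **(K3)** the strings of $T^+$, with $g_0,g_1$ renamed $t_0,t_1$.

The language $D$ consists of $D_A$ and:

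- **(D1)** the strings $[u]\,t_{|u|+1}$;
- **(D2)** the strings $uz$;
- **(D3)** the strings $[w]\,\#g_{|w|+1}\#g_{|w|+2}\,z$;
- **(D4)** the strings $s\#z$ with $s\in T^-$.

These languages have NFAs of polynomial size. By faithfulness, a run of any string $s$ uses only commands issued at prefixes of $P_o(s)$.

*Part 1.* Let $S$ be a separator. It follows $A$. By (K1), it approves at least one move after every $wi$. Choose such a move to define a strategy, and let $w$ be a play consistent with it.

By (D1), for every $u\le w$, the command $S(u)$ can contain $t_\nu$ only if $A(u)$ contains $g_\nu$. Let $s\in\overline{T^+}$ project to $w$. By (K3), its renamed version is executable under $S$. The same sequence of network steps executes $s$ under $A$.

By (D2) and (D3), $z$ is enabled neither at a prefix of $w$ nor at $w\#\#$. Hence (K2) forces $z\in S(w\#)$. Suppose that some $s\in T^-\cap Ex(A)$ projects to $w$. Execute $s$ under $S$, flush, fire $\#$, flush and fire $z$. This contradicts (D4). Therefore $w$ is not lost.

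*Part 2.* Given a finite-state winning strategy, extend $A$ to a finite-state supervisor $S$ as follows.

- At a prefix $u$ consistent with the strategy, add $t_{|u|}$. For consistent $wi$, add $y$ to exactly one of $S(wi)$ and $S(wi\tau)$, so as to approve the strategy's move.
- At an inconsistent prefix of a play, add $t_0,t_1$ and $y$.
- Add $z$ to $S(w\#)$ if $w$ is consistent, and to $S(w\#\#)$ otherwise.

Then $[u]$ is executable iff $u$ is consistent, so no string in (D1)–(D3) is executable. If a string $s\#z$ in (D4) were executable, then $P_o(s)$ would be consistent and $s\in Ex(A)$. That play would be lost, a contradiction.

For (K1), use a prompt run if $y\in S(wi\tau)$. Otherwise $y\in S(wi)$. Since the network is not perfect, it can delay $\tau$, delay the new command, or drop that command, and then fire $y$. The strings in (K2) are handled in the same way.

For (K3), let $s\in T^+$, and let $s'$ be its longest prefix that projects to a consistent play. This play is not lost, so $s'\in Ex(A)$, and the renamed $s'$ is executable under $S$. Any remainder of $s$ starts with three observable events that form a deviating round. After that round, every command contains both $t_0$ and $t_1$. Flushing and continuing promptly therefore executes the remainder. ∎

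## Appendix G: Proof of Theorem V.2

Use the template $A(u)=\{g_{|u|}\}$, and call occurrences of $g_0,g_1$ *tokens*. Consider a string of observable events and tokens in which the tokens alternate, starting with $g_0$.

**Claim.** This string is executable under $A$ iff each of its prefixes has at most one more token than it has observable events.

A new command must be delivered between consecutive tokens, and $n$ observable events allow at most $n$ deliveries. This proves necessity. For sufficiency, number the tokens from 0 and deliver command $n$ just before token $n$, for each $n\ge1$. Keep the backlog in a channel with unbounded delay, and keep the other channel empty at every firing. No fault is needed. This proves the claim.

Let $M$ be a two-counter machine. Each instruction is an increment, a test with a zero branch and a decrement branch, or a halting instruction that repeats forever. Interpret a play as a path through the program, with one instruction per round. At a test, the supervisor's bit selects the branch. All other bits are ignored.

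For $c\in\{1,2\}$, let $\chi_c(w)$ be the number of increments minus the number of decrements of counter $c$ along $w$. Construct $m_c(w)$ from $w$ by inserting alternating tokens. Put one at the start, and put $3-\delta$ after each round that changes counter $c$ by $\delta\in\{-1,0,1\}$. Each round has three observable events, so $m_c(w)$ has $1+|w|-\chi_c(w)$ tokens.

Let $T^+$ consist of all strings $m_c(w)$. Let $T^-$ consist of:

- the plays that reach the rejecting instruction;
- the strings $m_c(w)$ followed by the next token, where the last round of $w$ takes the zero branch for counter $c$.

Both languages are regular, since generating them requires only the current instruction and a bounded amount of information about the round and the tokens.

Suppose that all rounds of $w$ before the last follow the computation of $M$. By the claim, $w$ is lost iff it reaches rejection, or its last round decrements a zero counter, or its last round takes the zero branch on a positive counter. A winning strategy must therefore follow the computation.

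If $M$ rejects, there is no winning strategy. If $M$ accepts, following its finite computation is a finite-state winning strategy. Lemma V.3, Proposition V.1 and (F1) finish the proof. ∎

## Appendix H: Proof of Theorem V.3

Consider an alternating Turing machine that uses $L$ cells on a given input. Assume that every configuration has two successors, every computation halts, and halting configurations repeat. The input is accepted iff the existential player can avoid rejection. The symbol of a cell in successor $d\in\{0,1\}$ is determined by $d$ and by the previous *triple*, consisting of the symbols in that cell and its two neighbors.

We define a test game with $T^+=\varnothing$. The supervisor's bits list successive configurations, with one *record* of fixed length $\ell$ per cell. A record contains, in order:

1. the parity of the configuration's position in the list;
2. $N_o+N_c+1$ padding bits;
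3. the successor bit $d$;
4. the address of the cell in binary;
5. the triple of the cell.

Put into $T^-$ every play that shows one of these *local errors*:

- the addresses do not count cyclically from $0$ to $L-1$, or the parity does not change exactly between configurations;
- a triple is malformed, adjacent triples disagree, or $d$ varies within a configuration;
- the first configuration is not initial, or a rejecting state occurs;
- after a universal configuration, $d$ differs from the opponent's first bit during the listing of the next configuration.

An NFA of size polynomial in $\ell$ and the input recognizes these plays, guessing the offending bit in the case of an address error. Plays contain only uncontrollable events, so they are always executable.

It remains to detect a *transition error*: a record whose middle symbol does not follow from $d$ and the triple at the same address in the preceding configuration.

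*Polynomial $L$.* An NFA of polynomial size can store an address and a triple. Add the plays with a transition error to $T^-$, and use the template $A(u)=\{g_{|u|}\}$.

*Exponential $L$, with unlimited command loss.* Take $L$ to be a power of two. We store the earlier record in the command in force. Add to $\Theta$ the events $r_{p,k,b}$, for $p,b\in\{0,1\}$ and $1\le k\le\ell$. The template enables $r_{p,k,b}$ exactly at the end of a record that has parity $p$ and $k$-th bit $b$. Each of these conditions has a DFA of polynomial size.

Add to $T^-$ the strings $\langle w_1\rangle w_2w_3'$ obtained as follows. The plays $w_1,w_2,w_3$ consist of complete records. The play $w_1$ is empty or ends with a record of parity $1-p$. The plays $w_2$ and $w_3$ are nonempty, and their records have parities $p$ and $1-p$, respectively. To obtain $w_3'$, make two kinds of insertions in the last record of $w_3$:

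- after each address bit, with value $b$ at position $k$, insert $r_{p,k,b}$;
- at the end, insert the events $r_{p,k,b}$ that spell some triple from which this record's middle symbol does not follow under $d$.

These strings have an NFA of polynomial size.

In a play without local errors, $w_2$ is one configuration and $w_3$ begins the next. After $\langle w_1\rangle$ the network is clean. Hence the only available commands with $r$-events of parity $p$ are those issued at the ends of the records of $w_2$. By the padding and (1), none of them is pending when the first $r$-event fires. All the inserted events must therefore fire under one such command.

Conversely, the network can keep any one of these commands in force by dropping every later command. The test is therefore executable iff the preceding configuration has a record with the tested address and the tested triple. Thus these tests detect exactly the transition errors.

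In both games, a winning strategy lists correct computations, respects the opponent's choices and avoids rejection. Such a strategy exists iff the input is accepted. It can then be chosen finite-state, since the machine has finitely many configurations. Lemma V.3 and Proposition V.1 give polynomial-time reductions, and (F2) gives the two lower bounds. ∎
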